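# Optimal PAC Learning from Weakly Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable PAC learning when the training set is a single draw from a joint distribution, such as a Markov random field on a network. For independent examples, Hanneke proved that a class of VC dimension $d$ has sample complexity $\Theta((d+\log(1/\delta))/\epsilon)$. For network data, guarantees have come from sample compression and uniform convergence, and both lose a logarithmic factor in the realizable case.

We show that if each example has total influence at most $K$ on the sample, then the sample complexity is $\Theta(K(d+\log(1/\delta))/\epsilon)$, with universal constants. Hanneke's rate therefore survives under Dobrushin's condition. The learner needs only the Dobrushin coefficient when the condition bounds the influence exerted by a site, and it needs the influence matrix when the condition bounds the influence received. The proof has two parts. We construct, for every VC class, a voting rule whose squared sensitivities to deleting one example sum to $O(d)$. We then use a trickle-down argument to show that all such rules generalize under dependence.

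## 1 Introduction

In realizable PAC learning, an unknown target $f$ belongs to a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension $d\ge1$. A learner receives points $X_1,\dots,X_n$ with their labels $f(X_i)$. With probability $1-\delta$, it must output a classifier $\hat h$ whose error $P(\hat h\ne f)$ under the population distribution $P$ is at most $\epsilon$. If the points are independent draws from $P$, the number of examples needed is of order

$$n_0:=\frac{d+\ln(1/\delta)}{\epsilon}.$$

The lower bound dates from 1989 [BEHW89, EHKV89]. The matching upper bound was open until the work of Hanneke [Han16], which built on Simon [Sim15]. It requires a special algorithm, because a consistent hypothesis may need $\log(1/\epsilon)$ times as many examples [AO07].

Examples collected on a social network or over a spatial domain are rarely independent. Dagan, Daskalakis, Dikkala and Jayanti [DDDJ19] proposed to model them as one draw from a distribution satisfying Dobrushin's condition, with the error measured under the common marginal. They proved that VC classes remain agnostically learnable, with logarithmic losses. Uniform convergence and the optimal agnostic rate were obtained recently [UC26]. However, an argument that applies to every consistent hypothesis cannot reach $n_0$, even for independent data. The analyses that do reach $n_0$ treat held-out examples as fresh draws from $P$, which they are not under dependence. This leaves the following question.

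> *Can a VC class be learned from $O(n_0)$ weakly dependent examples, or is the optimal PAC rate special to independent data?*

We show that $O(n_0)$ examples suffice, and we determine the cost of dependence up to a universal constant. The result combines two statements.

*(i) Stable rules exist.* Every VC class has a voting rule that nearly fits the sample and for which $\sum_i\|p_S-p_{S\setminus i}\|_\infty^2=O(d)$ on every realizable sample $S$. This is a combinatorial statement that involves no data distribution.

*(ii) Stable rules tolerate dependence.* If each example has total influence at most $K$, then any such rule, averaged over random subsamples of size about $n/K$, has error $O(K(d+\ln(1/\delta))/n)$.

Table 1 summarizes the consequences.

| Dependence | Upper bound | Lower bound | Prior work |
|---|---|---|---|
| None | $O(n_0)$ | $\Omega(n_0)$ | the same bounds [Han16, EHKV89] |
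| Total influence $K$ | $O(Kn_0)$ (Theorem 19) | $\Omega(Kn_0)$ (Theorem 24) | none known to us |
| Dobrushin coefficient $\alpha$ | $O\big(\frac{n_0}{1-\alpha}\big)$ (Corollary 21) | $\Omega\big(\frac{n_0}{(1-\alpha)\ln(e/(1-\alpha))}\big)$ (Theorem 24) | agnostic bounds, of order $d/\epsilon^2$ or more [DDDJ19, UC26] |

*Table 1: Sample complexity of realizable learning. Section 2.1.1 states what the learner must know in the last row.*

## 2 Results

The domain $\mathcal X$ is a standard Borel space. The vector $X=(X_1,\dots,X_n)$ has law $\mu$ and marginals $\mu_i$. The error is measured under $P=\frac1n\sum_i\mu_i$, which is the common marginal when there is one. For $\Lambda\subseteq[n]$, let $\mu_i^\Lambda$ be the conditional law of $X_i$ given $X_\Lambda$. We write $\mathrm{TV}$ for total variation distance.

### 2.1 Learning under Bounded Total Influence

We measure dependence by how far one observation moves the conditional laws of the others. This is a version of $\ell_\infty$-independence [KKS22] for general alphabets.

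**Definition 1.** The law $\mu$ has *total influence at most $K$* if, for every $\Lambda\subseteq[n]$ and $j\notin\Lambda$, almost surely
$$1+\sum_{i\notin\Lambda\cup\{j\}}\mathrm{TV}\big(\mu_i^{\Lambda\cup\{j\}},\mu_i^{\Lambda}\big)\le K .$$

Independent examples have $K=1$. The definition allows exact copies and hard constraints, and $\mu$ may be singular with respect to the product of its marginals.

**Theorem 2** (informal, see Theorems 19 and 24). *The sample complexity of learning $\mathcal H$ under total influence $K$ is $\Theta(Kn_0)$. The learner knows nothing about $\mu$ except $K$. It runs in polynomial time given an oracle that returns a consistent hypothesis.*

#### 2.1.1 Application: Dobrushin's Condition

As in [DDDJ19], assume that the kernels $\mu_i(\cdot\mid x_{-i})$ are defined for all $x$. An *influence matrix* for $\mu$ is a nonnegative matrix $A$ with zero diagonal such that
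$$\mathrm{TV}\big(\mu_i(\cdot\mid x_{-i}),\mu_i(\cdot\mid x'_{-i})\big)\le A_{ij}$$
whenever $x$ and $x'$ differ only at $j$. Dobrushin's condition with coefficient $\alpha<1$ has two standard forms. In the *column form*, all column sums of $A$ are at most $\alpha$. In the *row form*, used in [DDDJ19], all row sums are. The high-temperature pairwise Markov random fields of [DDDJ19] have a symmetric influence matrix and satisfy both.

**Corollary 3** (informal, see Corollary 21). *Under either form, $O(n_0/(1-\alpha))$ examples with a common marginal suffice. In the column form the learner is given $\alpha$. In the row form it is given $A$, which it uses only to discard at most half of the sites.*

This is optimal for every fixed $\alpha<1$. Two refinements remain open. As $\alpha\to1$, our upper and lower bounds differ by a factor $\ln(e/(1-\alpha))$. We also do not know whether knowledge of $A$ can be removed when only the row form holds.

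#### 2.1.2 Application: Hidden Spin Systems

The dependence may come from unobserved states of the nodes.

**Corollary 4** (informal, see Corollary 22). *Suppose that each example is generated independently from a hidden binary spin at its node, and that the spins are $\ell_\infty$-independent with parameter $K$. Then $O(Kn_0)$ examples suffice.*

Many spin systems have bounded $K$, as do homogeneous strongly Rayleigh measures; see [KKS22, AK25].

### 2.2 Stable Prediction Rules

A *rule* maps a labeled sample $S=((x_1,y_1),\dots,(x_s,y_s))$ to a function $p_S:\mathcal X\to[0,1]$, measurably and without regard to the order of $S$. We write $S\setminus i$ for the sample without its $i$-th entry. We use the loss
$$\ell(p,y)=\big(|p-y|-\tfrac14\big)_+^4,$$
which is convex in $p$ and takes values in $[0,1]$.

**Definition 5.** A rule is *$k$-stable for $f$* if every sample $S$ of at most $n$ examples labeled by $f$ satisfies
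$$\sum_i\ell(p_S(x_i),y_i)\le k\qquad\text{and}\qquad\sum_i\|p_S-p_{S\setminus i}\|_\infty^2\le k .$$

A stable compression scheme of size $k$ [BHMZ20] gives a $k$-stable rule. We do not know whether every VC class has such a scheme of size $O(d)$. The relaxed notion, however, is always attainable.

**Theorem 6** (informal, see Theorem 15). *Every class of VC dimension $d$ has a rule that is $O(d)$-stable for all of its members.*

**Theorem 7** (informal, see Theorem 18). *Under total influence $K$, the average of a $k$-stable rule over random subsamples, rounded at $1/2$, has error $O(K(k+\ln(1/\delta))/n)$ with probability $1-\delta$.*

Theorem 7 also gives a dimension-free bound for large-margin halfspaces (Corollary 23).

## 3 Related Work

**Optimal PAC learning.** After [Sim15, Han16], the optimal rate was proved for bagging [Lar23] and, in expectation, for a majority of three consistent hypotheses [AHLZ24]. It was also proved for aggregated leave-one-out predictors [ACSZ23], from which we take the idea of averaging over sample sizes. All of these results concern independent data. Our recursion passes a set of mandatory examples to its subcalls, as Hanneke's does. It draws those examples from earlier mistakes, as in Schapire's boosting algorithm [Sch90] and Clarkson's algorithm for linear programming [Cla95].

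**Stability.** Stable compression was used in [BHMZ20] to remove the logarithm for support vector machines. Randomized stable compression schemes based on boosting appear in [dCLR25], with sizes that grow with the sample. Private and uniformly stable prediction [DwF18, DaF20] bound the effect of each example separately. Definition 5 instead lets $O(d)$ examples have a large effect.

**Dependent data.** Generalization for mixing time series is usually proved by blocking [Yu94, MR08], which needs a temporal order. The works closest to ours are [DDDJ19, UC26]. Passing to random subsets of sites to weaken interactions is a technique from the estimation of Ising models [DDDK21]. Influence bounds under all conditionings are central to spectral independence [ALO20] and to the matrix inequalities of [KKS22, AK25]. Lemma 12 is a general-alphabet form of an observation in [KKS22]. The recursion in Lemma 16 has the form of Oppenheim's trickle-down theorem [Opp18], but it propagates a pointwise inequality with an additive error instead of an eigenvalue bound.

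## 4 Technical Contributions

### 4.1 Generalization under Dependence

The main obstacle is that a dependent sample can hide errors. Take a domain made of $n$ pairs of points, and let the sample contain one random point from each pair, in random order. This law has total influence at most $2$. Consider a predictor that errs exactly on the partners of its training points. It makes no mistake on training points or on held-out points. Yet when it is trained on half of the sample, its error under $P$ is $1/4$.

The reason is that held-out examples measure error under the conditional law of a new example given the training set. Each observation moves this law by $O(K/n)$, so it can hide a region of that mass. If the predictor depends strongly on only $O(d)$ observations, one may hope that the hidden error is $O(Kd/n)$. Two effects stand in the way. Many weak sensitivities can add up at one test point, and changing one observation changes the law of all the others.

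We handle both effects with a single inequality. It says that one more observation multiplies the expected loss at any test point by at most a constant, up to an additive term that does not depend on the test point. Stability gives this inequality for the last observation. Lemma 16 passes it down to every earlier one. Lemma 17 then moves the test distribution back to $P$, one observation at a time. To obtain the optimal dependence on $\delta$, we apply the same argument to the loss multiplied by the conditional probability of failure.

### 4.2 Constructing a Stable Rule

The rule is a binary recursion. A call at depth $j$ makes one subcall and samples the examples on which it does badly, at rate $5^{-j}$. It then requires a second subcall to fit these examples, and averages the two outputs. The sampling rates are not normalized, so deleting an example has no effect on a run that never selects it.

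The training loss at depth $j$ is $O(5^jd)$. The selection probabilities at one call therefore have Euclidean norm $O(5^{-j/2}\sqrt d)$. There are $2^j$ calls at depth $j$, and $2<\sqrt5$, so these norms sum to $O(\sqrt d)$.

## 5 Preliminaries

The letters $C,c,C_0,C_1,\dots$ denote positive universal constants. We fix a map $\mathrm{ERM}$ that takes a finite realizable set of labeled examples to a consistent member of $\mathcal H$. We assume that its prediction is jointly measurable in the examples and the test point. For a signed measure $\sigma$, we write $|\sigma|$ for its variation measure and $\|\sigma\|$ for the total mass of $|\sigma|$. Thus $\|\pi-\pi'\|=2\,\mathrm{TV}(\pi,\pi')$ for probability measures.

We use two classical results.

**Lemma 8** ($\epsilon$-net theorem [HW87, BEHW89]). *For each $\gamma\in(0,1)$ there is a $C_\gamma$ with the following property. Let $Q$ be a distribution on a finite set, and let $\mathcal E$ be a family of subsets of VC dimension at most $d$. With probability at least $1-\gamma$, a sample of at least $C_\gamma d$ independent draws from $Q$ meets every $E\in\mathcal E$ with $Q(E)>\gamma$.*

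**Lemma 9** ([BEHW89, EHKV89]). *There is a $c_0>0$ such that the following holds whenever $|\mathcal H|\ge3$ and $\epsilon,\delta\le c_0$. Any learner, possibly randomized, that has error at most $\epsilon$ with probability at least $1-\delta$ for every $f\in\mathcal H$ and every $P$ needs at least $c_0n_0$ i.i.d. examples.*

We need Lemma 8 for sampling with unnormalized weights.

**Lemma 10.** *Let $w_1,\dots,w_s\ge0$ and $\tau>0$, and write $w(E)=\sum_{i\in E}w_i$. Let $N$ contain each $i\in[s]$ independently with probability $1-e^{-\tau w_i}$. Let $\mathcal E$ be a family of subsets of $[s]$ that contains $\emptyset$ and has VC dimension at most $d$. Then, for some $C_0\ge1$,*
$$\mathbf E\max\{w(E):E\in\mathcal E,\ E\cap N=\emptyset\}\le2^{-14}w([s])+C_0d/\tau .$$

*Proof.* Put $w=w([s])$, $\gamma=2^{-14}/3$ and $C_0=\max(2C_\gamma,4/\gamma)$. If $\tau w\le C_0d$, the claim holds because the maximum is at most $w$.

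Otherwise, realize $N$ as the set of values taken by a $\mathrm{Poisson}(\tau w)$ number of independent draws from $(w_i/w)_i$. By Chebyshev's inequality, there are fewer than $\tau w/2$ draws with probability at most $4/(\tau w)\le\gamma$. Since $\tau w/2\ge C_\gamma d$, Lemma 8 shows that the maximum exceeds $\gamma w$ with probability at most $2\gamma$. Its expectation is thus at most $3\gamma w$. ∎

Next we reduce to exchangeable sequences. For an exchangeable sequence $W_1,\dots,W_{t+1}$ in a standard Borel space, let $\pi(\cdot\mid c)$ be the law of the next term given the prefix $c$. Put $\pi_s=\pi(\cdot\mid W_{\le s})$. We call the sequence *$\kappa$-slow* if $\|\pi_s-\pi_{s-1}\|\le\kappa$ almost surely for $1\le s\le t$.

**Lemma 11.** *Let $\mu$ have total influence at most $K$. Let $I_1,\dots,I_n$ be a uniformly random ordering of $[n]$, independent of $X$, and put $W_s=(I_s,X_{I_s})$. For $t\le n/2$, the sequence $W_1,\dots,W_{t+1}$ is exchangeable and $(4K/n)$-slow. The $\mathcal X$-marginal of $\pi_0$ is $P$.*

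*Proof.* Exchangeability and the last claim are immediate. With $\Lambda_s=\{I_1,\dots,I_s\}$, we have
$$\pi_s=\frac1{n-s}\sum_{i\notin\Lambda_s}\delta_i\otimes\mu_i^{\Lambda_s}.$$
Let $\pi'$ be the same expression with $\mu_i^{\Lambda_{s-1}}$ in place of $\mu_i^{\Lambda_s}$. Definition 1 gives $\mathrm{TV}(\pi_s,\pi')\le(K-1)/(n-s)$. Also $\mathrm{TV}(\pi',\pi_{s-1})=1/(n-s+1)$. Hence $\|\pi_s-\pi_{s-1}\|\le2K/(n-s)\le4K/n$. ∎

For a prefix $c$, define the nonnegative kernel
$$T_c(y,\cdot)=\big|\pi(\cdot\mid c,y)-\pi(\cdot\mid c)\big| .$$
Slowness bounds its mass by $\kappa$. Exchangeability also controls where this mass lies.

**Lemma 12.** *If $W_1,\dots,W_{t+1}$ is exchangeable and $\kappa$-slow, then for almost every prefix $c$ of length at most $t-1$, as measures,*
$$\int\pi(dy\mid c)\,T_c(y,\cdot)\le\kappa\,\pi(\cdot\mid c).$$

*Proof.* Let $\sigma(dy,dz)=\pi(dy\mid c)\,[\pi(dz\mid c,y)-\pi(dz\mid c)]$. This is the conditional law of the next two terms minus the product of its marginals, so it is symmetric. Hence $|\sigma|(dy,dz)=\pi(dy\mid c)\,T_c(y,dz)$ is symmetric too. Its first marginal is at most $\kappa\,\pi(\cdot\mid c)$, and therefore so is its second. ∎

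## 6 A Stable Rule for Every VC Class

Fix $L=\lceil\log_5n\rceil$. This number does not depend on the size of the sample given to the rule. Let $S=((x_i,y_i))_{i\le s}$ be realizable, with $s\le n$. The following procedure takes a depth $j\in\{0,\dots,L\}$ and a set $M$ of examples from $S$.

> **Vote$(j,M)$**
> 1. If $j=L$, return $\mathrm{ERM}(M)$.
> 2. Let $p'=\mathrm{Vote}(j+1,M)$, and put $w_i=\ell(p'(x_i),y_i)$.
> 3. Select each $i\in[s]$ independently with probability $1-\exp(-5^{-j}w_i)$. Let $N$ be the set of selected examples.
> 4. Let $p''=\mathrm{Vote}(j+1,M\cup N)$.
> 5. Return $(p'+p'')/2$.

Every call uses fresh randomness. By induction, the output of $\mathrm{Vote}(j,M)$ is an average of members of $\mathcal H$ that are consistent with $M$. Our rule is the expected output,
$$p_S=\mathbf E\,\mathrm{Vote}(0,\emptyset).\tag{1}$$
It does not depend on the order of $S$.

### 6.1 Bounding the Training Loss

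Let $\Phi_j$ be the maximum over $M$ of $\mathbf E\sum_i\ell(p(x_i),y_i)$, where $p=\mathrm{Vote}(j,M)$. The two subcalls rarely do badly on the same example, so averaging them reduces the loss by a large factor.

**Lemma 13.** *With $C_1=768\,C_0$, we have $\Phi_j\le C_1d\,5^j$ for $0\le j\le L$.*

*Proof.* We use downward induction on $j$. At the leaves, $\Phi_L\le n\le5^L$.

Consider a call at depth $j<L$, with output $p$. Let $u_i=(|p(x_i)-y_i|-\frac14)_+$, and define $u_i'$ and $u_i''$ in the same way from $p'$ and $p''$. Then $w_i=(u_i')^4$, and convexity gives $2u_i\le u_i'+u_i''$.

Convexity of the fourth power, with weights $1/8$ and $7/8$, gives $(a+b)^4\le8^3a^4+(8/7)^3b^4\le512a^4+\frac32b^4$. Treating the cases $u_i''=0$ and $u''_i>0$ separately, we obtain
$$16\,u_i^4\le w_i+\tfrac32(u_i'')^4+512\,w_i\,\mathbf 1\{u_i''>0\}.\tag{2}$$

We have $\mathbf 1\{u_i''>0\}\le4|p''(x_i)-y_i|$. Moreover, $|p''(x_i)-y_i|$ is the fraction of the hypotheses in $p''$ that err on example $i$, and all of these hypotheses are consistent with $N$. Thus
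$$\sum_iw_i\mathbf 1\{u_i''>0\}\le4\max_{\substack{h\in\mathcal H\\ \text{consistent with }N}}\ \sum_iw_i\mathbf 1\{h(x_i)\ne y_i\}.$$
The error sets $\{i:h(x_i)\ne y_i\}$, for $h\in\mathcal H$, include $\emptyset$ and have VC dimension at most $d$. By Lemma 10, the expectation of the right side given $p'$ is at most $2^{-12}\sum_iw_i+4C_0d\,5^j$.

By definition, $\mathbf E\sum_iw_i\le\Phi_{j+1}$. Conditioning on $N$ shows that $\mathbf E\sum_i(u_i'')^4\le\Phi_{j+1}$ as well. Summing (2) over $i$ gives
$$16\,\Phi_j\le\big(1+\tfrac32+\tfrac18\big)\Phi_{j+1}+2048\,C_0d\,5^j .$$
Therefore $\Phi_j\le\frac16\Phi_{j+1}+128\,C_0d\,5^j\le(\frac56C_1+128\,C_0)\,d\,5^j=C_1d\,5^j$. ∎

### 6.2 Bounding the Sensitivity

**Lemma 14.** $\sum_i\|p_S-p_{S\setminus i}\|_\infty^2\le500\,C_1d$.

*Proof.* Let $r_i$ be the probability that $i$ is selected at least once during $\mathrm{Vote}(0,\emptyset)$ on $S$. Couple the runs on $S$ and on $S\setminus i$ by using the same uniform random variable for each pair consisting of a call and an index other than $i$.

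Whether an index is selected depends only on its example, its random variable, and the function $p'$ of that call. Suppose that $i$ is never selected in the run on $S$. By induction along the order of execution, the two runs then make the same calls and return the same functions. Outputs take values in $[0,1]$, so
$$\|p_S-p_{S\setminus i}\|_\infty\le r_i .$$

Let $w^v=(w_i^v)_i$ be the weights computed by a call $v$. A union bound gives, coordinatewise,
$$r\le\sum_{j<L}\ \sum_{v\text{ at depth }j}5^{-j}\,\mathbf Ew^v .$$
The weights lie in $[0,1]$. For $v$ at depth $j$, Lemma 13 therefore gives $\|\mathbf Ew^v\|_2^2\le\sum_i\mathbf Ew_i^v\le C_1d\,5^{j+1}$. There are $2^j$ calls at depth $j$, so
$$\|r\|_2\le\sqrt{5C_1d}\,\sum_{j\ge0}\Big(\frac2{\sqrt5}\Big)^j\le10\sqrt{5C_1d}.\qquad∎$$

**Theorem 15.** *The rule (1) is $(500\,C_1d)$-stable for every $f\in\mathcal H$. One run of $\mathrm{Vote}(0,\emptyset)$ makes $2^L\le2\sqrt n$ calls to $\mathrm{ERM}$.*

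*Proof.* Jensen's inequality and Lemma 13 give $\sum_i\ell(p_S(x_i),y_i)\le\Phi_0\le C_1d$. The second condition of Definition 5 is Lemma 14. ∎

## 7 Learning under Bounded Total Influence

### 7.1 Changing the Test Distribution

In this subsection, $W_1,\dots,W_{t+1}$ is exchangeable and $\kappa$-slow. Let $G(w_1,\dots,w_t;x)$ be bounded, measurable, nonnegative, and symmetric in its first $t$ arguments. For each fixed $x$, put
$$G_s(W_{\le s};x)=\mathbf E[G(W_{\le t};x)\mid W_{\le s}],\qquad0\le s\le t .$$
We compute these expectations with regular conditional distributions. The martingale property of $G_s$ and its symmetry then hold outside a null set that does not depend on $x$.

We assume that there are a constant $a\ge1$ with $at\kappa<1$ and an integrable $\zeta=\zeta(W_{\le t})\ge0$ such that, almost surely,
$$G_t(W_{\le t};x)\le a\,G_{t-1}(W_{<t};x)+\zeta\qquad\text{for all }x.\tag{3}$$
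It is essential that $\zeta$ does not depend on $x$. For $0\le s\le t$, define $a_s=a/(1-(t-s)a\kappa)$. Then $1/a_{s-1}=1/a_s-\kappa$, or equivalently
$$1-a_s\kappa=a_s/a_{s-1}>0 .\tag{4}$$

We first show that (3) passes to shorter prefixes.

**Lemma 16.** *For each $1\le s\le t$ there is a $\zeta_s=\zeta_s(W_{\le s})\ge0$ with $\mathbf E\zeta_s\le(a_s/a)\,\mathbf E\zeta$ such that, almost surely,*
$$G_s(W_{\le s};x)\le a_sG_{s-1}(W_{<s};x)+\zeta_s\qquad\text{for all }x .$$

*Proof.* The case $s=t$ is (3). Assume the claim for some $s\ge2$, and write $W_{\le s}=(c,y,z)$, where $c$ has length $s-2$. The tuple $(c,z,y)$ has the same law, so almost surely, for all $x$,
$$G_s(c,y,z;x)=G_s(c,z,y;x)\le a_sG_{s-1}(c,z;x)+\zeta_s(c,z,y).\tag{5}$$
Fix $c$ and $x$, and abbreviate
$$F(y)=G_{s-1}(c,y;x),\qquad\bar F=G_{s-2}(c;x),\qquad\bar\zeta(y)=\int\zeta_s(c,z,y)\,\pi(dz\mid c,y).$$
Since $\int F\,d\pi(\cdot\mid c)=\bar F$ and $F\ge0$, we have $\int F\,d\pi(\cdot\mid c,y)\le\bar F+(T_cF)(y)$. Integrating (5) over $z\sim\pi(\cdot\mid c,y)$ therefore gives, for $\pi(\cdot\mid c)$-almost every $y$,
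$$F(y)\le a_s\bar F+\bar\zeta(y)+a_s(T_cF)(y).$$

The exceptional set does not depend on $x$. By Lemma 12, it is also $T_c(y,\cdot)$-null for almost every $y$, so we may substitute the inequality into itself repeatedly. The remainder $(a_sT_c)^rF$ tends to zero, because $F$ is bounded, $T_c1\le\kappa$ and $a_s\kappa<1$. We obtain
$$F(y)\le\frac{a_s}{1-a_s\kappa}\,\bar F+\zeta_{s-1}(c,y),\qquad\zeta_{s-1}(c,\cdot):=\sum_{r\ge0}(a_sT_c)^r\bar\zeta .$$
By (4), the coefficient of $\bar F$ is $a_{s-1}$. The function $\zeta_{s-1}$ does not depend on $x$.

By Lemma 12, applying $T_c$ multiplies the $\pi(\cdot\mid c)$-integral of a nonnegative function by at most $\kappa$. By exchangeability, $\mathbf E\bar\zeta=\mathbf E\zeta_s$. Hence
$$\mathbf E\zeta_{s-1}\le\frac{\mathbf E\zeta_s}{1-a_s\kappa}\le\frac{a_{s-1}}a\,\mathbf E\zeta .\qquad∎$$

We can now compare an independent test point with the next term of the sequence.

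**Lemma 17.** *Under (3),*
$$\mathbf E\int G(W_{\le t};x)\,\pi_0(dx)\le\frac{\mathbf E\,G(W_{\le t};W_{t+1})+t\kappa\,\mathbf E\zeta}{1-at\kappa}.$$

*Proof.* Let $H_s=\mathbf E\int G_s(W_{\le s};x)\,\pi_s(dx)$. The left side is $H_0$, and $H_t=\mathbf E\,G(W_{\le t};W_{t+1})$. The martingale property gives $H_{s-1}=\mathbf E\int G_s\,d\pi_{s-1}$. Therefore
$$\begin{aligned}H_{s-1}-H_s&\le\mathbf E\int G_s\,d|\pi_s-\pi_{s-1}|\\&\le a_s\,\mathbf E\int G_{s-1}\,d|\pi_s-\pi_{s-1}|+\kappa\,\mathbf E\zeta_s\\&\le a_s\kappa H_{s-1}+\kappa\,\frac{a_s}a\,\mathbf E\zeta .\end{aligned}$$
The second line uses Lemma 16 and slowness. In the third line, we average over $W_s$ given $W_{<s}$ and apply Lemma 12.

Rearranging with (4) gives
$$\frac{H_{s-1}}{a_{s-1}}\le\frac{H_s}{a_s}+\frac{\kappa\,\mathbf E\zeta}{a}.$$
Summing over $s$ yields $H_0\le(a_0/a)(H_t+t\kappa\,\mathbf E\zeta)$, which is the claim. ∎

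### 7.2 Generalization of Stable Rules

Assume that $n\ge4096K$, and put $m=\lfloor n/(4096K)\rfloor$. Take $W_1,\dots,W_n$ as in Lemma 11, and let $S_t$ consist of the points $X_{I_1},\dots,X_{I_t}$ with their labels. Given a rule $p$, define
$$\bar p=\frac1m\sum_{t=m}^{2m-1}\mathbf E[\,p_{S_t}\mid X\,].$$
The expectation is over the random ordering only, so $\bar p$ is a function of the labeled data.

**Theorem 18.** *Let $\mu$ have total influence at most $K$, and let $p$ be $k$-stable for the target $f$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$P\big(|\bar p-f|\ge\tfrac38\big)\le2^{12}\cdot\frac{66k+34\ln(1/\delta)}m .$$

*Proof.* Put $g_s(x)=\ell(p_{S_s}(x),f(x))$ and
$$\mathcal L(X)=\frac1m\sum_{t=m}^{2m-1}\mathbf E\Big[\int g_t\,dP\ \Big|\ X\Big].$$
Jensen's inequality gives $\int\ell(\bar p,f)\,dP\le\mathcal L(X)$. Hence $P(|\bar p-f|\ge\frac38)\le8^4\mathcal L(X)$. We will show that every event $B$ determined by $X$, of probability $\beta>0$, satisfies
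$$\mathbf E[\mathcal L(X)\mid B]\le\frac{66k+34\ln(1/\beta)}m .\tag{6}$$
This proves the theorem. Indeed, if the event $\{\mathcal L(X)>(66k+34\ln(1/\delta))/m\}$ had probability at least $\delta$, it would contradict (6).

*The likelihood ratio of $B$.* Let $\Psi_s=\Pr[B\mid W_{\le s}]/\beta$. This is a martingale with $\Psi_0=1$ and values in $[0,1/\beta]$. We take it to be a symmetric function of $W_{\le s}$. Put $\eta_s=(\sqrt{\Psi_s}-\sqrt{\Psi_{s-1}})^2$.

The inequality $(\sqrt u-\sqrt v)^2\le u\ln(u/v)-u+v$ and the martingale property give $\mathbf E\eta_s\le\mathbf E[\Psi_s\ln\Psi_s]-\mathbf E[\Psi_{s-1}\ln\Psi_{s-1}]$. Consequently,
$$\sum_{s}\mathbf E\eta_s\le\ln(1/\beta).\tag{7}$$
We also have
$$\Psi_s\le2\Psi_{s-1}+2\eta_s,\qquad\Psi_{s-1}\le2\Psi_s+2\eta_s .\tag{8}$$

*The effect of one observation.* Let $q_s=\|p_{S_s}-p_{S_{s-1}}\|_\infty\le1$. The function $\ell^{1/4}$ is $1$-Lipschitz in its first argument, and $(u+v)^4\le8u^4+8v^4$. So, at every $x$,
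$$g_s\le8g_{s-1}+8q_s^2,\qquad g_{s-1}\le8g_s+8q_s^2 .\tag{9}$$
Define $\Gamma_s(x)=\Psi_s\,g_s(x)$ and $\xi_s=16(\eta_s+\Psi_sq_s^2)$. From (8), (9) and $g_{s-1}\le1$, we get at every $x$
$$\begin{aligned}\Gamma_s&\le8\Psi_sg_{s-1}+8\Psi_sq_s^2\le16\,\Gamma_{s-1}+\xi_s,\\ \Gamma_{s-1}&\le2\Psi_sg_{s-1}+2\eta_s\le16\,\Gamma_s+\xi_s .\end{aligned}\tag{10}$$

The variable $\Psi_s$ is symmetric with mean one, and $W_{\le s}$ is exchangeable. Averaging over which example comes last and using Definition 5, we find
$$\mathbf E\,\Gamma_s(X_{I_s})\le\frac ks,\qquad\mathbf E\xi_s\le16\Big(\mathbf E\eta_s+\frac ks\Big).\tag{11}$$

*Changing the test distribution.* Fix $m\le t\le2m-1$. We apply Lemma 17 to $G=\Gamma_t$, which ignores the index coordinate of the test point.

Integrating the second line of (10) over $W_t$ gives $\Gamma_{t-1}\le16\,G_{t-1}+\mathbf E[\xi_t\mid W_{<t}]$. Substituting this into the first line shows that (3) holds with
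$$a=256,\qquad\zeta=\xi_t+16\,\mathbf E[\xi_t\mid W_{<t}],\qquad\mathbf E\zeta=17\,\mathbf E\xi_t .$$
By Lemma 11 we may take $\kappa=4K/n$. Then $t\kappa\le1/512$, so $at\kappa\le1/2$. By (10) and (11) with $s=t+1$,
$$\mathbf E\,\Gamma_t(X_{I_{t+1}})\le\frac{16k}{t}+\mathbf E\xi_{t+1}.$$
Lemma 17 and (11) now give
$$\begin{aligned}\mathbf E\Big[\int g_t\,dP\ \Big|\ B\Big]=\mathbf E\int\Gamma_t\,dP&\le2\Big(\frac{16k}t+\mathbf E\xi_{t+1}+\frac{17}{512}\mathbf E\xi_t\Big)\\&\le\frac{66k}m+32\,\mathbf E\eta_{t+1}+2\,\mathbf E\eta_t .\end{aligned}$$
Averaging over $t$ and using (7) proves (6). ∎

### 7.3 The Optimal Learner

It remains to replace the expectation in $\bar p$ by a finite average. The learner repeats the following $R=\lceil32\ln(2n/\delta)\rceil$ times, independently:

1. Draw $t$ uniformly from $\{m,\dots,2m-1\}$.
2. Draw $t$ of the $n$ examples without replacement.
3. Run $\mathrm{Vote}(0,\emptyset)$ on them.

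It outputs the majority vote $\hat h$ of all hypotheses returned by $\mathrm{ERM}$. If $n<4096K$, it outputs any classifier.

**Theorem 19.** *Let $\mathcal H$ have VC dimension $d\ge1$, let $f\in\mathcal H$, and let $\mu$ have total influence at most $K$. With probability at least $1-\delta$,*
$$P(\hat h\ne f)\le C\,\frac{K\,(d+\ln(1/\delta))}n .$$
*The learner makes $O(\sqrt n\,\ln(2n/\delta))$ calls to $\mathrm{ERM}$.*

*Proof.* If $n<4096K$, the bound is trivial for $C\ge4096$. Otherwise $m\ge n/(8192K)$. By Theorems 15 and 18, with probability at least $1-\delta/2$, the set $\{|\bar p-f|\ge3/8\}$ has $P$-measure $O(K(d+\ln(2/\delta))/n)$.

Condition on the data, and fix $x$ outside this set. The outputs of the $R$ runs at $x$ are independent, lie in $[0,1]$, and have mean $\bar p(x)$. By Hoeffding's inequality, $\hat h(x)\ne f(x)$ with probability at most $e^{-R/32}\le\delta/(2n)$. By Markov's inequality, with probability at least $1-\delta/2$, the errors outside the set have $P$-measure at most $1/n$. ∎

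## 8 Applications

### 8.1 Application: Dobrushin's Condition

The following is a standard form of Dobrushin's comparison theorem [Dob70, Föl82]. We include the coupling proof for completeness.

**Lemma 20.** *Let $A$ be an influence matrix for $\mu$ with spectral radius less than $1$, and let $D=\sum_{r\ge0}A^r$. For distinct $i,j\notin\Lambda$, almost surely $\mathrm{TV}(\mu_i^{\Lambda\cup\{j\}},\mu_i^\Lambda)\le D_{ij}$.*

*Proof.* Let $U=[n]\setminus(\Lambda\cup\{j\})$. Consider the laws of $X_U$ given $(x_\Lambda,x_j)$ and given $(x_\Lambda,x_j')$. For almost all such values, each law is invariant under resampling one site of $U$ from its kernel.

Start from any coupling of the two laws. Repeatedly choose a uniform site of $U$, and resample it in both copies using a maximal coupling. The marginals are preserved. If $b$ is the vector of disagreement probabilities, then after one step this vector is at most
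$$\Big(1-\frac1{|U|}\Big)b+\frac1{|U|}\big(A_{UU}\,b+A_{Uj}\big).$$
The iterates of this monotone affine map converge to $(I-A_{UU})^{-1}A_{Uj}$, whose $i$-th entry is at most $D_{ij}$. So the two conditional laws of $X_i$ are within $D_{ij}$ in total variation. Averaging over $x_j'\sim\mu_j^\Lambda$ completes the proof. ∎

**Corollary 21.** *Let $A$ be an influence matrix for $\mu$, and let $\alpha<1$. Suppose that one of the following holds:*

1. *All column sums of $A$ are at most $\alpha$, and the learner is given $\alpha$.*
2. *All row sums of $A$ are at most $\alpha$, all marginals equal $P$, and the learner is given $A$.*

*Then there is a learner whose error is at most $C(d+\ln(1/\delta))/((1-\alpha)n)$ with probability at least $1-\delta$.*

*Proof.* In the first case, every column of $D$ sums to at most $1/(1-\alpha)$. Since $D_{jj}\ge1$, Lemma 20 shows that $\mu$ has total influence at most $1/(1-\alpha)$. Theorem 19 applies.

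In the second case, we may take $\alpha$ to be the largest row sum of $A$. Every row of $D$ sums to at most $1/(1-\alpha)$. So the set $J$ of indices whose column in $D$ sums to at most $2/(1-\alpha)$ has size at least $n/2$. By Lemma 20, the subvector $X_J$ has total influence at most $2/(1-\alpha)$. Its average marginal is $P$. We apply Theorem 19 to $X_J$. ∎

### 8.2 Application: Hidden Spin Systems

A random vector $\sigma\in\{0,1\}^n$ is *two-sided $\ell_\infty$-independent with parameter $K\ge1$* [KKS22] if
$$\sum_{i\notin\Lambda}\big|\Pr[\sigma_i=1\mid\sigma_\Lambda,\sigma_j=1]-\Pr[\sigma_i=1\mid\sigma_\Lambda,\sigma_j=0]\big|\le K$$
whenever $j\notin\Lambda$ and both conditioning events have positive probability.

**Corollary 22.** *Let $\sigma$ be as above. Suppose that, given $\sigma$, the points $X_i$ are independent and the law of $X_i$ depends only on $(i,\sigma_i)$. Then the conclusion of Theorem 19 holds, although the learner does not observe $\sigma$.*

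*Proof.* Put $Z_i=(\sigma_i,X_i)$. For $i\notin\Lambda$, the law of $Z_i$ given $Z_\Lambda$ is determined by $\Pr[\sigma_i=1\mid\sigma_\Lambda]$. The total variation distance between two such laws is the absolute difference of these probabilities. The term $i=j$ in the sum above equals $1$, so $Z$ has total influence at most $K$.

Apply Theorem 19 on the domain $\{0,1\}\times\mathcal X$, with hypotheses and an $\mathrm{ERM}$ map that ignore the spin. The resulting learner never reads the spins. ∎

### 8.3 Application: Large-Margin Halfspaces

**Corollary 23.** *Let the examples lie in the unit ball of a separable Hilbert space, and let them be labeled by a homogeneous halfspace with margin $\gamma$. Under total influence $K$, there is a learner whose error is at most $CK(\gamma^{-2}+\ln(1/\delta))/n$ with probability at least $1-\delta$.*

*Proof.* Order $S$ at random, and cycle the perceptron through it until a full pass makes no update. Let $p_S$ be the expectation of the resulting classifier. Its training loss is zero, and there are at most $\gamma^{-2}$ updates [Nov62].

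Deleting an example that causes no update leaves the output unchanged. So $\|p_S-p_{S\setminus i}\|_\infty$ is at most the probability that example $i$ causes an update. These probabilities sum to at most $\gamma^{-2}$, so the rule is $\gamma^{-2}$-stable. Apply Theorem 18 and round $\bar p$ at $1/2$. As before, the case $n<4096K$ is trivial. ∎

## 9 Lower Bounds

Both lower bounds come from simulating a dependent sample with a smaller independent one.

**Theorem 24.** *There is a $c>0$ such that the following holds whenever $|\mathcal H|\ge3$ and $\epsilon,\delta\le c$. Suppose that a learner with $n$ examples has error at most $\epsilon$ with probability at least $1-\delta$, for every $f\in\mathcal H$ and every law in a family $\mathcal M$.*

1. *Let $K\ge1$, and let $\mathcal M$ consist of the laws with identical marginals and total influence at most $K$. Then $n\ge cKn_0$.*
2. *Let $\alpha\in(0,1)$ and $n\ge2$. Let $\mathcal M$ consist of the laws with identical marginals that admit the influence matrix with all off-diagonal entries $\alpha/(n-1)$. Then*
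$$n\ge\frac{c\,n_0}{(1-\alpha)\ln\frac e{1-\alpha}} .$$

*Proof.* For the first part, split $[n]$ into $\lceil n/\lfloor K\rfloor\rceil$ blocks of size at most $\lfloor K\rfloor$. Fill each block with copies of one independent draw from $P$. Revealing a coordinate affects only its own block, so the total influence is at most $K$. Lemma 9 gives $\lceil n/\lfloor K\rfloor\rceil\ge c_0n_0$. For small $c$ we have $c_0n_0\ge2$, and hence $n\ge c_0Kn_0/4$.

For the second part, use the Pólya sequence of [BM73] with parameter $\theta=(n-1)(1-\alpha)/\alpha$. The point $X_{i+1}$ is a fresh draw from $P$ with probability $\theta/(\theta+i)$, and otherwise it copies a uniformly chosen earlier point. This sequence is exchangeable with marginals $P$, so
$$\mu_i(\cdot\mid x_{-i})=\frac{\theta P+\sum_{j\ne i}\delta_{x_j}}{\theta+n-1}.$$
Each influence is therefore at most $1/(\theta+n-1)=\alpha/(n-1)$. The number $V$ of fresh draws satisfies
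$$\mathbf EV=\sum_{i=0}^{n-1}\frac\theta{\theta+i}\le1+\theta\ln\frac1{1-\alpha}\le1+n(1-\alpha)\ln\frac e{1-\alpha},$$
where the last step uses $\ln\frac1{1-\alpha}\le\frac\alpha{1-\alpha}$.

The copying pattern is independent of the fresh values, and $V\le2\,\mathbf EV$ with probability at least $1/2$. Given $\lfloor2\,\mathbf EV\rfloor$ i.i.d. examples, we can draw a pattern conditioned on this event, fill it in, and run the learner. The result fails with probability at most $2\delta$. For small $c$, Lemma 9 gives $2\,\mathbf EV\ge c_0n_0/2\ge4$. Combined with the bound on $\mathbf EV$, this yields $n(1-\alpha)\ln\frac e{1-\alpha}\ge c_0n_0/8$. ∎
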